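# Drift of projection methods along the solution set under persistent errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a variational inequality with operator $A'TA$, where $T$ is Lipschitz continuous and strongly monotone, the projection method with a small stepsize selects one of possibly many solutions. We ask whether errors of size $\varepsilon$ in the values of $T$, committed at every iteration, can accumulate and change this selection. For a compact convex constraint set we show that they fail to accumulate if and only if an exact conservation law holds, and we characterize the sets on which it holds for all $A$ and $T$. The deviation from the exact iterates, over an infinite horizon, is $O(\varepsilon)$ for all $A$ and $T$ if and only if the set is a polytope. If some solution lies in the relative interior of the set, the deviation is $O(\varepsilon\sqrt{\ln(1/\varepsilon)})$, and this order is attained in $\mathbf R^4$. With a flow-dependent diagonal Newton scaling, arbitrarily small errors can nearly empty a path in a network of four links.

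*Key words:* Projection Methods, Variational Inequalities, Persistent Errors, Nonunique Solutions, Traffic Assignment.

## 1. Introduction

Let $X\subset\mathbf R^n$ be nonempty, compact and convex, and let $A$ be a nonzero $m\times n$ matrix. Let $T$ satisfy, for some $L\ge\lambda>0$ and all $y_1,y_2\in Y=AX$,

$$|T(y_1)-T(y_2)|\le L|y_1-y_2|,\qquad [T(y_1)-T(y_2)]'(y_1-y_2)\ge\lambda|y_1-y_2|^2. \tag{1}$$

Here $|\cdot|$ is the Euclidean norm or the associated matrix norm, and $A'$ is the transpose of $A$. The solutions $x^*\in X$ of the variational inequality

$$(x-x^*)'A'T(Ax^*)\ge0,\quad\forall\,x\in X \tag{2}$$

form a set $X^*=\{x\in X\mid Ax=y^*\}$, where $y^*$ is unique. In traffic assignment, $x$ is the vector of path flows, $Ax$ the vector of link flows, and $T$ gives the link delays.

Bertsekas and Gafni [3] proved that, for polyhedral $X$ and small $\alpha$, the iteration

$$x_{k+1}=P_X[x_k-\alpha A'T(Ax_k)] \tag{3}$$

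converges linearly. They drew attention to the fact that it singles out one point of $X^*$. Convergence without a rate holds for general convex $X$ [17]. A fixed projection metric can be removed by a change of variables, so outside Section 4 we take $P_X$ to be the Euclidean projection and assume

$$0<\alpha\le\lambda/(2L^2|A|^2). \tag{4}$$

Our question is whether the selected point survives errors. In an operating network the delays are measured, and the iteration actually performed is

$$\tilde x_{k+1}=U_{e_k}(\tilde x_k),\qquad U_e(x)=P_X[x-\alpha A'(T(Ax)+e)]. \tag{5}$$

We call $\{\tilde x_k\}$ an *$\varepsilon$-run* if $|e_k|\le\varepsilon$ for all $k$. Let

$$D(\varepsilon)=\sup|\tilde x_k-x_k|, \tag{6}$$

where the supremum is over all $k$, all $\tilde x_0=x_0\in X$ and all $\varepsilon$-runs. The method is *drift-free* if $D(\varepsilon)\to0$ as $\varepsilon\to0$. The errors $A'e_k$ are orthogonal to $X^*$, but the projection can turn them into motion along $X^*$, and nothing in the iteration opposes such motion.

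The usual error analyses do not settle the question. They assume summable errors [5], or estimate only the distance to the solution set [16], or give bounds on $|\tilde x_k-x_k|$ that grow with the number of iterations [1, 7]. Continuity of path flows in the data has been obtained by selecting them with a secondary objective [12]. Closest to our work are the time-independent bounds for the polyhedral Skorokhod problem and sweeping process [6, 10, 11], for products of projections on finitely many affine subspaces [13], and for subgradient flows of piecewise linear functions [15]. These do not allow the nonlinear asymmetric term $A'TA$ or a curved boundary.

In Section 2 we give a necessary and sufficient condition for the absence of drift. We use it to find the sets that are drift-free for all data, and to treat a class of semidefinite problems. In Section 3 we bound $D(\varepsilon)$ and apply the result to traffic assignment. In Section 4 we show that the variable metric algorithm of [3] can drift in spite of its safeguard. Section 5 shows that the logarithmic factor in one of our bounds is necessary.

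## 2. A criterion for the absence of drift

Let $V$ be the subspace parallel to $X^*$, so that $AV=\{0\}$. Write $d(x)$ for the distance from $x$ to $X^*$, ri for relative interior, and $U=U_0$. An *$\varepsilon$-composition* is a composition of finitely many maps $U_e$ with $|e|\le\varepsilon$.

Our first result says that if motion along $X^*$ stays small for all time, then away from the relative boundary of $X^*$ there is no such motion at all.

**Proposition 1.** (a) *The following are equivalent.*

(i) *The method is drift-free.*

(ii) *For each $z\in\operatorname{ri}X^*$ there are $\varepsilon,c>0$ such that every $\varepsilon$-composition acts on $\{x\in X^*\mid|x-z|\le c\}$ as a translation by a vector orthogonal to $V$.*

(iii) *For each $z\in\operatorname{ri}X^*$ there is $\varepsilon>0$ such that every $\varepsilon$-run from $z$ satisfies $\tilde x_k-z\perp V$ for all $k$.*

(b) *If the method is not drift-free, there are $c>0$ and finitely many solutions with the following property. For every $\varepsilon>0$, if the errors are independent and uniform on the ball $|e|\le\varepsilon$, then with probability one the run from at least one of these solutions moves farther than $c$ from its starting point.*

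In particular, a drift-free method started at $z\in\operatorname{ri}X^*$ converges back to $z$ itself when sufficiently small errors cease, however long they have lasted. The proof uses the following lemma, which is proved in the appendix. The rigidity in its part (b) is a familiar property of averaged mappings [4], and was applied to random iterations in [8].

**Lemma 1.** *Let $x,\tilde x\in X$ and $\delta=\tilde x-x$.*

(a) *For all $e,\tilde e$,*

$$|U_{\tilde e}(\tilde x)-U_e(x)|^2\le|\delta|^2-\frac{\alpha\lambda}{2}|A\delta|^2+\frac{3\alpha}{\lambda}|\tilde e-e|^2. \tag{7}$$

(b) *If an $\varepsilon$-composition $W$ satisfies $|W(\tilde x)-W(x)|=|\delta|$, then $W(\tilde x)-W(x)=\delta$ and $W(x)-x\perp\delta$.*

(c) *The sequence $U^k(x)$ converges to a point of $X^*$, and $d(U^k(x))\to0$ uniformly on $X$. For each $\eta>0$ there is $\varepsilon>0$ such that all $\varepsilon$-runs from $X^*$ satisfy $d(\tilde x_k)\le\eta$ for all $k$.*

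We record some consequences. By (7) each $U_e$ is nonexpansive. For $|e|\le\varepsilon$, and for $\varepsilon$-runs with $\tilde x_0=x_0$, we have

$$d(U_e(x))^2\le d(x)^2-\frac{\alpha\lambda}2|Ax-y^*|^2+\frac{3\alpha\varepsilon^2}{\lambda}, \tag{8}$$

$$|\tilde x_k-x_k|^2\le3\alpha k\varepsilon^2/\lambda. \tag{9}$$

Suppose that all $\varepsilon$-runs from some $z\in X^*$ stay within $\eta$ of $z$. Comparing $\tilde x_k$ with the run that starts at $z$ at time $l$ and has the same errors, we obtain

$$|\tilde x_k-x_k|\le|\tilde x_l-x_l|+2|x_l-z|+\eta,\quad\forall\,k\ge l. \tag{10}$$

Finally, for $z\in X^*$,

$$x-z\perp V\quad\text{implies}\quad|x-z|=d(x). \tag{11}$$

**Proof of Proposition 1.** Fix $z\in\operatorname{ri}X^*$ and let $q=\dim V$. Choose a simplex in $X^*$, with vertices $z^0,\dots,z^q$, that has $z$ in its relative interior. Choose $c>0$ so small that any points $p^i\in X^*$ with $|p^i-z^i|\le c$ are affinely independent and have $\{x\in X^*\mid|x-z|\le c\}$ in their convex hull.

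Call a sequence in the ball $|e|\le\varepsilon$ *rich* if every finite string of vectors from that ball is approximated, to any accuracy, by infinitely many blocks of consecutive terms. Independent uniform errors are rich with probability one.

We claim that if the runs from $z^0,\dots,z^q$ under one rich sequence all stay within $c$ of their starting points, then the conclusion of (ii) holds for $z,\varepsilon,c$.

The distance between runs $i$ and $j$ is nonincreasing and so has a limit $d_{ij}$. Let $W$ be an $\varepsilon$-composition. Choose times $k_l\to\infty$ such that the $l$ errors before time $k_l$ have norm at most $1/l$, and the errors that follow are within $1/l$ of those defining $W$. Along a subsequence the positions of the runs at time $k_l$ converge to points $p^i$ with $|p^i-z^i|\le c$. By (9) and Lemma 1(c), $p^i\in X^*$. By continuity,

$$|W(p^i)-W(p^j)|=d_{ij}=|p^i-p^j|.$$

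Lemma 1(b) gives $W(p^i)=p^i+h$ for a single vector $h$. This vector is orthogonal to every $p^i-p^j$, and hence to $V$. The nonexpansive map $x\mapsto W(x)-h$ has a convex set of fixed points, so it fixes the convex hull of the $p^i$. This proves the claim.

Taking $\varepsilon$ with $D(\varepsilon)\le c$, we see that (i) implies (ii). Clearly (ii) implies (iii).

Assume (iii) and let $\eta>0$. Choose a finite set $Z\subset\operatorname{ri}X^*$ such that every solution is within $\eta$ of $Z$. Choose $l$ with $d(U^l(x))\le\eta$ on $X$. For small $\varepsilon$, all $\varepsilon$-runs from points of $Z$ stay within $\eta$ of their starting points, by (iii), (11) and Lemma 1(c). For small $\varepsilon$ we also have $|\tilde x_k-x_k|\le\eta$ for $k\le l$, by (9). Applying (10) with $z\in Z$ such that $|x_l-z|\le2\eta$ gives $D(\varepsilon)\le6\eta$. This proves (a).

If (i) fails, then (iii) fails at some $z$ for every $\varepsilon$, and the claim gives (b). ∎

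We call $X$ *locally cylindrical* if, whenever $z\pm\xi\in X$, there is $r>0$ such that $x\pm r\xi\in X$ for all $x\in X$ with $|x-z|<r$. Polytopes, strictly convex bodies and their products are locally cylindrical. A truncated circular cone is not. The condition expresses continuity of the chords of $X$ in each fixed direction, a property studied by Balashov [2].

**Proposition 2.** *The method is drift-free on $X$ for all $A,T,\alpha$ satisfying (1) and (4) if and only if $X$ is locally cylindrical.*

**Proof.** Let $X$ be locally cylindrical and $z\in\operatorname{ri}X^*$. Apply the definition to a basis of $V$ consisting of vectors $\xi$ with $z\pm\xi\in X^*$. It follows that all normals to $X$ at points near $z$ are orthogonal to $V$.

The vector $x-U_e(x)$ is the sum of a vector in the range of $A'$ and a normal to $X$ at $U_e(x)$. Hence there is $\eta>0$ such that $U_e(x)-x\perp V$ whenever $|x-z|\le\eta$ and $|e|\le\eta$. Take $\varepsilon\le\eta$ as in Lemma 1(c). If an $\varepsilon$-run from $z$ has $\tilde x_k-z\perp V$, then $|\tilde x_k-z|\le\eta$ by (11), and so $\tilde x_{k+1}-z\perp V$. Thus (iii) holds.

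For the converse we may assume $n\ge2$. Let $z\pm\xi\in X$ with $\xi\ne0$. Take

$$A=I-\xi\xi'/|\xi|^2,\qquad T(y)=y-Az. \tag{12}$$

Then $X^*=X\cap(z+\mathbf R\xi)$. For $x\in X$, the constant error $e=A(z-x)$ changes the solution set to $X\cap(x+\mathbf R\xi)$. Under this error the runs from $z\pm\xi$ converge to points $x+s_\pm\xi\in X$, and

$$|s_\pm\mp1|\,|\xi|\le D(|x-z|)+|x-z|.$$

If the method is drift-free, it follows that $x\pm\xi/2\in X$ for all $x\in X$ near $z$. ∎

For a particular problem, varying errors can cause drift even when constant errors cannot. To see this, let $X$ be the set of positive semidefinite symmetric matrices of unit trace, with the trace inner product. Let $(Ax)_i=\operatorname{tr}(A_ix)$, where the $A_i$ are symmetric. Let $R$ be the eigenspace of $Q=A'T(y^*)$ for its smallest eigenvalue $\mu$. Every solution has range contained in $R$.

**Proposition 3.** *In this setting, suppose that two solutions differ by a matrix with range $R$. Then the method is drift-free if and only if $A_iR\subset R$ for all $i$.*

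**Proof.** If $x\pm\xi$ are positive semidefinite, then the range of $x$ contains that of $\xi$. Hence each $z\in\operatorname{ri}X^*$ has range $R$.

The projection $P_X(M)$ is the positive part of $M-\tau I$, where the scalar $\tau$ depends continuously on $M$. For $M=z-\alpha Q$ we have $\tau=-\alpha\mu$, and $M-\tau I$ is positive definite on $R$ and negative definite on $R^\perp$. For nearby $M$, therefore, the range of $P_X(M)$ is an invariant subspace of $M$ of dimension $\dim R$.

If the method is drift-free, (ii) gives $U_e(z)\pm\xi\in X$ for all small $e$ and some $\xi\in V$ with range $R$. The range of $U_e(z)$ then contains $R$, so it equals $R$. Thus $R$ is invariant under $z-\alpha Q-\alpha A'e$, and hence under $A'e$, for all small $e$.

Conversely, let $R$ be invariant under all the $A_i$. Let $x\in X$ be near $z$ with range in $R$, and let $e$ be small. Then $M=x-\alpha A'(T(Ax)+e)$ is block diagonal, and $U_e(x)$ is the $R$-block of $M-\tau I$, so it again has range in $R$. Each $\xi\in V$ has range in $R$, zero trace and $A\xi=0$. Therefore $U_e(x)-x\perp V$, and the induction in the proof of Proposition 2 gives (iii). ∎

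For example, with $2\times2$ blocks, take

$$A_1=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad A_2=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad T(y)=y-(2,0)'.$$

Here $Y$ is the unit disc, $R$ is spanned by the first two coordinate vectors, and $X^*$ consists of all $x\in X$ with range in $R$. A constant error $e$ only rotates $R$ through an angle $O(|e|)$. Every solution is then within $O(|e|)$ of a fixed point of $U_e$, so the run from it moves by $O(|e|)$. But $A_2R\not\subset R$, so arbitrarily small random errors cause drift in the sense of Proposition 1(b).

## 3. Bounds on the deviation, with application to traffic assignment

For polyhedra we can let all the data vary with time. Let $B$ have rows $B_i'$ and let $X(b)=\{x\mid Bx\le b\}$. Consider

$$\begin{aligned}x_{k+1}&=P_{X(b_k)}[x_k-\alpha A'T_k(Ax_k)],\\ \tilde x_{k+1}&=P_{X(\tilde b_k)}[\tilde x_k-\alpha A'(T_k(A\tilde x_k)+e_k)].\end{aligned} \tag{13}$$

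The sets are assumed nonempty but need not be bounded. Each $T_k$ satisfies (1) on a set containing $Ax_k$ and $A\tilde x_k$.

**Proposition 4.** (a) *There is a constant $C$, depending only on $A,B,\lambda,L$, with the following property. If $\alpha$ satisfies (4), and for all $k$ both $|e_k|$ and the absolute values of the components of $\tilde b_k-b_k$ are at most $\varepsilon$, then the sequences (13) satisfy*

$$|\tilde x_k-x_k|^2\le|\tilde x_0-x_0|^2+C^2\varepsilon^2,\quad\forall\,k. \tag{14}$$

(b) *A compact convex set $X$ has $D(\varepsilon)=O(\varepsilon)$ for all $A,T,\alpha$ satisfying (1) and (4) if and only if it is a polytope.*

We use a Lyapunov function of the kind employed for the polyhedral play operator and sweeping process [10, 11]. The added step is to include the nullspace of $A$ among its subspaces and to show that the term $A'TA$ then cannot increase it. The construction is given in the appendix.

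**Lemma 2.** *For each $K\ge2$ there is $C=C(A,B,K)$ such that for every $\varepsilon>0$ there is a convex function $F$ with*

$$|\delta|^2\le F(\delta)\le|\delta|^2+C^2\varepsilon^2$$

*and with the following property. At each $\delta$ it has a subgradient $2p$ such that, for each of the matrices $G=A,B_1',B_2',\dots$,*

$$Gp=0\qquad\text{or}\qquad|G(\delta-p)|+\varepsilon\le|Gp|/K. \tag{15}$$

**Proof of Proposition 4.** (a) We may assume $\varepsilon>0$. Fix $K\ge4(1+1/L)$ so large that

$$\lambda-\frac2K-\frac{\lambda}{2L^2}\Big(L+\frac2K\Big)^2-\frac2K\Big(L+\frac2K\Big)\ge0. \tag{16}$$

This is possible because the left side tends to $\lambda/2$. Put

$$\delta_k=\tilde x_k-x_k,\qquad u=T_k(A\tilde x_k)-T_k(Ax_k)+e_k,\qquad\hat\delta=\delta_k-\alpha A'u.$$

It suffices to show that $F(\delta_{k+1})\le F(\hat\delta)\le F(\delta_k)$.

Let $p$ correspond to $\hat\delta$ in Lemma 2. Then $F(\delta_k)\ge F(\hat\delta)+2\alpha(Ap)'u$, so we must show $(Ap)'u\ge0$. Assume $Ap\ne0$, and write $w=A\delta_k$ and $r=A(\hat\delta-p)$. Then

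$$Ap=w-\alpha AA'u-r.$$

By (1), (4) and (15),

$$|Ap|\le\tfrac32|w|+\frac{\varepsilon}{2L}+|r|\le\tfrac32|w|+\tfrac14|Ap|.$$

Hence $|Ap|\le2|w|$. It follows that $|r|+\varepsilon\le2|w|/K$ and $|u|\le(L+2/K)|w|$. Therefore, by (16),

$$(Ap)'u\ge\lambda|w|^2-\varepsilon|w|-\alpha|A|^2|u|^2-|r||u|\ge0.$$

Now let $p$ correspond to $\delta_{k+1}$. If $\mu_i,\tilde\mu_i\ge0$ are multipliers for the two projections in (13), then

$$\hat\delta-\delta_{k+1}=\sum_i(\tilde\mu_i-\mu_i)B_i.$$

If $B_i'p>0$, then (15) gives $B_i'\delta_{k+1}>\varepsilon$. Constraint $i$ is therefore inactive at $x_{k+1}$, and $\mu_i=0$. In the same way $B_i'p<0$ implies $\tilde\mu_i=0$. Thus $p'(\hat\delta-\delta_{k+1})\ge0$, and $F(\hat\delta)\ge F(\delta_{k+1})$.

(b) Sufficiency follows from (a). For necessity we use a theorem of Klee [9]: a compact convex set $X$ is a polytope if the cone generated by $X-z$ is closed for every $z\in X$.

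Suppose that a unit vector $\xi$ lies in the closure of such a cone but not in the cone. Take the data (12). Then $X^*\subset\{z+s\xi\mid s\le0\}$. Any $x\in X$ is stationary under the constant error $A(z-x)$, while the exact run from $x$ converges to a point of $X^*$. Since $D$ is bounded, $D(\varepsilon)=O(\varepsilon)$ would give a constant $C$ with

$$\xi'(x-z)\le d(x)\le C|A(x-z)|,\quad\forall\,x\in X. \tag{17}$$

By homogeneity and continuity we would have $1=\xi'\xi\le C|A\xi|=0$, a contradiction. ∎

Part (b) is a dynamic counterpart of the Lipschitzian characterization of polyhedra in [18]. Its proof also shows that the estimate $d(U(x))\le\beta d(x)$, $\beta<1$, of [3, Proposition 1] holds for all data only on polytopes. Indeed, for (12) we have $|U(x)-x|\le\alpha|A(x-z)|$, so that estimate implies (17).

In traffic assignment with fixed path sets, $A$ and $B$ depend only on the paths, and the demands enter through $b$. Part (a) therefore compares two arbitrary histories of demands and delay functions. If they agree to within $\varepsilon$ at all times and the initial flows coincide, then the path flows agree to within $C\varepsilon$ at all times. Neither uniqueness of path flows nor strict complementarity is needed, and $C$ does not depend on the stepsize.

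On a general convex set a constraint qualification gives almost the same order, with constants that do not involve the dimension. Let $E$ be the subspace parallel to $X$. If $AE=\{0\}$ the iterates never move, so we exclude this case. Let $\sigma$ be the smallest positive singular value of $A$ restricted to $E$, and let $\Delta$ be the diameter of $X$.

**Proposition 5.** *Suppose that $X$ contains the ball of radius $\rho>0$, in its affine hull, about some solution $\bar x$. Put $\kappa=\Delta/\rho$ and $\eta=\sqrt6\,\kappa\varepsilon/(\lambda\sigma)$. If $0<\eta\le\rho/2$, then*

$$D(\varepsilon)\le\eta\Big[3+4\kappa+\sqrt{1+2\ln(\Delta/\eta)}\Big]. \tag{18}$$

**Proof.** We first derive an error bound by Robinson's argument [14]. For $x\in X\setminus X^*$ choose $h\in E$ with $Ah=Ax-y^*$ and $|h|\le|Ax-y^*|/\sigma$. With $\theta=|h|/(|h|+\rho)$, the point

$$(1-\theta)x+\theta(\bar x-\rho h/|h|)$$

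belongs to $X^*$. Hence $d(x)\le\theta\Delta\le(\kappa/\sigma)|Ax-y^*|$.

Put $a=\alpha\lambda\sigma^2/(2\kappa^2)\in(0,1)$. Then $a\eta^2=3\alpha\varepsilon^2/\lambda$, and (8) gives

$$d(U_e(x))^2\le(1-a)d(x)^2+a\eta^2,\qquad d(U(x))^2\le(1-a)d(x)^2. \tag{19}$$

In particular, all $\varepsilon$-runs from $X^*$ have $d(\tilde x_k)\le\eta$.

Call $z\in X^*$ *deep* if $X$ contains the relative ball of radius $2\eta$ about $z$. Suppose an $\varepsilon$-run from a deep $z$ has $\tilde x_k-z\perp V$. Then $|\tilde x_k-z|\le\eta$ by (11), and $|\tilde x_{k+1}-z|<2\eta$ by (7). So $\tilde x_{k+1}\in\operatorname{ri}X$, and the step is orthogonal to $V$. By induction the run stays within $\eta$ of $z$. Every solution is within $2\kappa\eta$ of a deep one, obtained by moving it a fraction $2\eta/\rho$ of the way to $\bar x$.

Let $l=\lceil(2/a)\ln(\Delta/\eta)\rceil$. By (19), $d(x_l)\le\eta$, so $|x_l-z|\le(1+2\kappa)\eta$ for some deep $z$. By (9),

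$$|\tilde x_k-x_k|^2\le la\eta^2\le[1+2\ln(\Delta/\eta)]\eta^2,\quad\forall\,k\le l.$$

Now (10) gives (18). ∎

## 4. Drift under a variable projection metric

Let $S(y)$ be a symmetric positive definite matrix depending continuously on $y\in Y$, and let $P_X^S$ denote projection in the norm defined by $S$. With errors present, the variable metric algorithm of [3, Sections 4 and 5] takes the form

$$\tilde x_{k+1}=P_X^{S_k}[\tilde x_k-\alpha S_k^{-1}A'(T(A\tilde x_k)+e_k)],\qquad S_0=S(A\tilde x_0). \tag{20}$$

Its safeguard compares the squared step length $w_k$, measured in the metric $S_k$, with a target that is initially infinite. If $w_k$ does not exceed the target, then $S_{k+1}=S(A\tilde x_{k+1})$ and the target becomes $\bar\beta w_k$, where $\bar\beta\in(0,1)$ is fixed. Otherwise neither the matrix nor the target changes. Define

$$H(y)=\{v\in E\mid v'S(y)\xi=0,\ \forall\,\xi\in V\}.$$

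**Proposition 6.** *Let $z\in X^*\cap\operatorname{ri}X$, and suppose that $H(y)$ is not constant on any neighborhood of $y^*$ in $Y$. Then for all $\alpha,\varepsilon>0$ there are errors $|e_k|\le\varepsilon$ that carry (20) from $z$ to within $\varepsilon$ of the relative boundary of $X$, while keeping $|A\tilde x_k-y^*|\le\varepsilon$. This holds both with the safeguard and when $S_k$ is updated at every iteration.*

**Proof.** Since $z\in\operatorname{ri}X$, we have $A'T(y^*)\perp E$, and $V$ is the nullspace of $A$ in $E$. Thus $A$ maps $H(y)$ isomorphically onto $AE$. Let $J(y)$ be the inverse map, which is continuous in $y$.

Suppose the current point is $x$ and the current matrix is $S(y)$. Let $h\in AE$ and $v=J(y)h$. If $x+v\in X$, then $x+v$ is the next iterate provided that

$$S(y)v+\alpha A'(T(Ax)-T(y^*)+e)\perp E.$$

The vector $S(y)v$ lies in $V^\perp$, which is the sum of $E^\perp$ and the range of $A'$. So this condition has a solution with $|e|=O(|h|+|Ax-y^*|)$.

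Choose a convex neighborhood $\Omega$ of $y^*$ in $Y$, of diameter at most $\varepsilon$, so small that all such moves between points of $\Omega$, with $y\in\Omega$, have $|v|\le\varepsilon$ and $|e|\le\varepsilon$. As long as the iterates are farther than $\varepsilon$ from the relative boundary, we can then prescribe $A\tilde x_{k+1}\in\Omega$ freely.

For $y_1,y_2\in\Omega$ put

$$\zeta(y_1,y_2)=J(y^*)(y_1-y^*)+J(y_1)(y_2-y_1)+J(y_2)(y^*-y_2).$$

Then

$$\zeta(y_1,y_2)-\zeta(y^*,y_2)=[J(y_1)-J(y^*)](y_2-y_1).$$

If $\zeta$ vanished identically, then $J$, and hence $H$, would be constant on $\Omega$. So we can fix $y_1,y_2$ with $\zeta=\zeta(y_1,y_2)\ne0$.

Steer $A\tilde x_k$ repeatedly around the polygon $y^*,y_1,y_2,y^*$, omitting sides of length zero. Cover the $i$th side traversed in two moves, which take fractions $1-\theta_i$ and $\theta_i$ of that side. Choose $\theta_i\in(0,2^{-i}]$ so small that the second move passes the test. This is possible because all earlier steps are nonzero, and the target after the first move stays bounded away from zero as $\theta_i\to0$.

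Each side is then begun with the matrix belonging to its initial vertex. After $j$ circuits the iterate is $z+j\zeta+O(\sum_i\theta_i)$. Since $X$ is bounded, the construction must stop, and it can stop only within $\varepsilon$ of the relative boundary. ∎

Consider one origin–destination pair with demand 2, joined by two successive pairs of parallel links. Give each link the delay $1+y+y^2$ used in [3]. Index the four paths by $i,j\in\{-1,1\}$, and write the link flows in the two stages as $1+ia$ and $1+jb$. The diagonal Newton scaling of [3] sums the delay derivatives along each path, so its entries are $6+2ia+2jb$.

The space $V$ is spanned by $\xi_{ij}=ij$. The vector $v_{ij}=i$ lies in $E$ and satisfies $v'S(y)\xi=8b$. Hence $v\in H(y^*)$, but $v\notin H(y)$ when $b\ne0$. Starting from the equilibrium with flow $1/2$ on each path, arbitrarily small errors can therefore nearly empty a path. With a fixed metric, Proposition 4 limits the change to $O(\varepsilon)$.

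## 5. An example with a non-Lipschitz limit

The order in (18) cannot be improved, even if the errors are constant and only the limits are compared.

**Proposition 7.** *There is a problem on a compact convex set $X\subset\mathbf R^4$, with $T(y)=y$, $\alpha=1/2$ and a solution in the interior of $X$, that has the following property. For some starting point, some $c>0$ and all small $\varepsilon>0$, a constant error of norm $\varepsilon$ moves the limit of the iteration by at least $c\,\varepsilon\sqrt{\ln(1/\varepsilon)}$.*

**Proof.** Write $x=(u,v,h,w)$ and $Ax=(v,w)$. Put

$$s_k=1+(k+1)^{-1/2},\qquad\phi_k=(s_k-1)/100,\qquad m_k=(s_{k-1}+s_k)/2.$$

Starting from $h_0=0$ and $w_0=1$, define

$$\nu_k=\frac{w_{k-1}}{2(1+m_ks_k)},\qquad h_k=h_{k-1}-s_k\nu_k,\qquad w_k=\tfrac12w_{k-1}+\nu_k.$$

Since $1\le m_ks_k\le4$, we have

$$\nu_k\ge\frac{w_{k-1}}{10},\qquad\frac35\le\frac{w_k}{w_{k-1}}\le\frac34,\qquad w_{k-1}-w_k=m_k(h_{k-1}-h_k). \tag{21}$$

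In particular $w_k-1\le h_k\le0$. Let $g_j(h,w)=w-w_j-s_j(h-h_j)$ and

$$X=\{x\in[-3,3]^4\mid|v-\phi_ju|\le g_j(h,w),\ \forall\,j\ge0\}.$$

The constraints are uniformly Lipschitz and $g_j(-2,0)\ge1$. Hence $(0,0,-2,0)$ is an interior solution.

By (21), $g_j(h_k,w_k)$ is the sum of $|m_i-s_j|(h_{i-1}-h_i)$ over $\min(j,k)<i\le\max(j,k)$. Keeping only $i=k+1$ if $j>k$, and only $i=k$ if $j<k$, we obtain

$$g_j(h_k,w_k)\ge|s_j-s_k|\,w_k/20. \tag{22}$$

Start at $(0,0,0,1)$ with the constant error $e=(-\varepsilon,0)$. Set $u_0=v_0=0$ and $\hat v_k=(v_{k-1}+\varepsilon)/2$. Let $(u_k,v_k)$ be the projection of $(u_{k-1},\hat v_k)$ on the line $v=\phi_ku$, so that

$$u_k=u_{k-1}+\phi_k\mu_k,\qquad v_k=\hat v_k-\mu_k,\qquad\mu_k=\frac{\hat v_k-\phi_ku_{k-1}}{1+\phi_k^2}.$$

Since $\phi_k$ decreases, induction gives $0\le v_k\le\varepsilon$ and $0\le\mu_k\le\varepsilon$. So $u_k$ is nondecreasing. From $\hat v_k\ge\varepsilon/2$ and $\phi_k^2\le1/(k+1)$ we get

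$$(k+2)u_k\ge(k+1)u_{k-1}+\varepsilon\sqrt{k+1}/200.$$

Summing this inequality, and using $u_k=v_k/\phi_k$ for the upper bound, we find

$$\varepsilon\sqrt k/900\le u_k\le100\,\varepsilon\sqrt{k+1}. \tag{23}$$

Let $l$ be the last index $k$ for which

$$w_k\ge u_k/5+10\varepsilon. \tag{24}$$

By monotonicity (24) holds for all $k\le l$. By (21) and (23), for small $\varepsilon$ the index $l$ lies between two positive multiples of $\ln(1/\varepsilon)$.

We claim that $\tilde x_k=(u_k,v_k,h_k,w_k)$ for $k\le l$. For small $\varepsilon$ this point lies in the box. It satisfies the other constraints by (22) and (24), since $|v_k-\phi_ju_k|=|s_j-s_k|u_k/100$. Assuming the claim for $k-1$, the vector to be projected exceeds this point by

$$(-\phi_k\mu_k,\ \mu_k,\ s_k\nu_k,\ -\nu_k).$$

Because $\mu_k\le\varepsilon\le\nu_k$, this is a nonnegative combination of the active outward normals $(\mp\phi_k,\pm1,s_k,-1)$. The claim follows. The same verification with $\varepsilon=0$ shows that the exact run is $(0,0,h_k,w_k)$ for all $k$.

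Since (24) fails at $l+1$ and $u_{l+1}\le u_l+\varepsilon$, (21) gives $w_l\le u_l/3+19\varepsilon$. Consider

$$p=(u_l,\ \varepsilon,\ h_l-w_l-\varepsilon,\ 0).$$

In passing from $\tilde x_l$ to $p$, each $g_j$ increases by at least $\varepsilon$, and each $|v-\phi_ju|$ increases by at most $\varepsilon$. The point $p$ also lies in the box, so $p\in X$. Moreover $T(Ap)+e=0$, so $U_e(p)=p$.

All later iterates therefore stay within $|\tilde x_l-p|\le2(w_l+\varepsilon)$ of $p$. The first coordinate of their limit is at least

$$u_l-2(w_l+\varepsilon)\ge u_l/3-40\varepsilon\ge\varepsilon\big(\sqrt l/2700-40\big).$$

The first coordinate of the exact limit is zero, and the result follows. ∎

## Appendix. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** (a) Put $t=T(A\tilde x)-T(Ax)$ and $f=\tilde e-e$. By (1) and (4),

$$\begin{aligned}|\delta-\alpha A'(t+f)|^2&\le|\delta|^2-2\alpha\lambda|A\delta|^2+2\alpha|f||A\delta|+2\alpha^2|A|^2(L^2|A\delta|^2+|f|^2)\\&\le|\delta|^2-\alpha\lambda|A\delta|^2+2\alpha|f||A\delta|+\alpha|f|^2/\lambda.\end{aligned}$$

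Now use $2|f||A\delta|\le\lambda|A\delta|^2/2+2|f|^2/\lambda$ and the nonexpansiveness of $P_X$.

(b) Every factor of $W$ must preserve the distance, so it is enough to treat $W=U_e$. By (7), $A\delta=0$. The two vectors to be projected are therefore of the form $a$ and $a+\delta$. The difference $\delta^+$ of their projections satisfies $|\delta^+|^2\le\delta'\delta^+$ and $|\delta^+|=|\delta|$, so $\delta^+=\delta$.

It follows that $a-P_X(a)$ is normal to $X$ at both $P_X(a)$ and $P_X(a)+\delta$, and hence is orthogonal to $\delta$. The vector $a-x$ lies in the range of $A'$, so it too is orthogonal to $\delta$. Thus $U_e(x)-x\perp\delta$.

(c) Apply (7) with one point in $X^*$ and zero errors. The distance from $U^k(x)$ to each solution is nonincreasing, and $AU^k(x)\to y^*$. So the sequence has a limit point in $X^*$ and converges to it. The continuous functions $d(U^k(x))$ decrease to zero, and Dini's theorem makes the convergence uniform.

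Given $\eta$, compactness gives $c>0$ with $|Ax-y^*|\ge c$ for all $x\in X$ with $d(x)\ge\eta/2$. Choose $\varepsilon$ so that

$$3\alpha\varepsilon^2/\lambda\le\min\{\alpha\lambda c^2/2,\ 3\eta^2/4\}.$$

By (8), the set $\{x\in X\mid d(x)\le\eta\}$ is then invariant under every $U_e$ with $|e|\le\varepsilon$. ∎

**Proof of Lemma 2.** Let $\mathcal M$ be the finite family consisting of $\mathbf R^n$ and all intersections of the nullspaces $N(G)$, where $G=A,B_1',B_2',\dots$. There is $\gamma>0$ such that

$$|Gp|\ge\gamma\operatorname{dist}(p,M\cap N(G))$$

for all these $G$, all $M\in\mathcal M$ and all $p\in M$. Let $g=\max|G|$, and define

$$c_0=0,\qquad c_{j+1}=c_j+(K/\gamma)^2(g\sqrt{c_j}+1)^2,$$

$$F(\delta)=\max_{M\in\mathcal M}\{|P_M\delta|^2+c_{\operatorname{codim}M}\,\varepsilon^2\}.$$

The function $F$ is convex and satisfies the stated bounds with $C^2=c_n$.

Let $M$, of codimension $j$, attain the maximum at $\delta$, and put $p=P_M\delta$. Then $2p$ is a subgradient of $F$ at $\delta$. Comparing $M$ with $\mathbf R^n$ gives $|\delta-p|^2\le c_j\varepsilon^2$.

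If $Gp\ne0$, then $M_1=M\cap N(G)$ has codimension at least $j+1$. Comparing $M$ with $M_1$ gives

$$\operatorname{dist}(p,M_1)^2=|p|^2-|P_{M_1}\delta|^2\ge(c_{j+1}-c_j)\varepsilon^2.$$

Hence $|Gp|\ge K(g\sqrt{c_j}+1)\varepsilon\ge K(|G(\delta-p)|+\varepsilon)$, which is (15). ∎
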